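# Sparsity Thresholds for the Maximum Likelihood Estimator of a Structural Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ independent Poisson counts with means $\tau\lambda_j$, where the average distribution of the $\lambda_j$ converges weakly to a structural distribution $G$. No auxiliary information is available. If $\tau\log n\to c$, the data identify the function $\int\cos(u\sqrt\lambda)\,dG(\lambda)$ on $[0,2\sqrt c]$ and nothing else, and the nonparametric maximum likelihood estimator (NPMLE) recovers it without any moment condition. If the $\lambda_j$ are identically distributed with all moments finite, the NPMLE is consistent at every rate $\tau=n^{-o(1)}$ if and only if the Stieltjes moment problem of $G$ is determinate. If moreover $G$ has infinite support and $\tau=n^{-\alpha}$ with $1/\alpha>1$ not an integer, the NPMLE converges to a Gaussian quadrature rule of $G$. For every $G$ and every convergent sparsity rate, the NPMLE fails only when some separated alternative cannot be detected from $n/\log^{34}n$ cells.

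*Keywords:* structural distribution, Poisson mixture, sparsity rate, nonparametric maximum likelihood, moment problem, Gaussian quadrature.

## 1. Introduction

When $N=O(n)$ observations are spread over $n$ cells, the individual cell probabilities cannot be estimated. One then asks for the distribution of the expected frequencies over the cells, the *structural distribution* (Khmaladze 1988; Klaassen and Mnatsakanov 2000).

Radavičius (2020) extended this notion to very sparse data, where the sparsity rate $\tau$, of the order $N/n$, tends to zero. He observed that the NPMLE is in general inconsistent when $\tau=O(n^{-\alpha})$, and restored consistency by means of auxiliary information. This leaves a basic question. For a given $G$, how sparse can the data be before auxiliary information becomes necessary?

**Worst-case thresholds.** Uniformly over all probability vectors, the sorted vector is consistently estimable in $\ell_1$ exactly when $N\log n/n\to\infty$ (Valiant and Valiant 2011; Han, Jiao, and Weissman 2018). Optimal rates for the Poisson NPMLE are obtained by Miao, Kong, Vinayak, Sun, and Han (2021) for bounded mixing distributions, and by Ma and Yang (2025) for histograms on large alphabets. These results concern the least favourable distribution. They do not give the threshold of a given $G$, nor say what is identified when $\tau\log n$ stays bounded.

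**Moment problems.** We show that the threshold depends strongly on $G$ and is governed by two classical uniqueness problems. These are the moment problem of Stieltjes (1894) and the problem of extending a characteristic function from an interval (Krein 1940). For gamma distributions, that is, for negative binomial counts, every rate $n^{-o(1)}$ suffices. For lognormal distributions one needs $\tau\log n\to\infty$. For some lattice distributions the transition occurs exactly at $\tau\log n\to\pi^2$.

**Poisson mixture.** The characterization of the NPMLE and the count of its atoms are due to Simar (1976) and Lindsay (1983). Quadrature rules appear in mixture problems in Harris (1959) and Lindsay (1989). Laguerre polynomials are used for related bounds by Valiant and Valiant (2011) and Jana, Polyanskiy, and Wu (2020). Alternatives that differ only at high frequencies are a standard device in deconvolution (Fan 1991).

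The global Hellinger risk of the NPMLE deteriorates under heavy tails (Shen and Wu 2022), so it cannot give our constants. We prove instead that the NPMLE fits the probabilities of small counts at a nearly parametric rate, whatever the tail. The stability estimate behind this is in the spirit of the comparisons of regret and Hellinger distance in Jiang and Zhang (2009) and Shen and Wu (2022).

Section 2 contains the results and examples, and Section 3 the proofs.

## 2. Maximum likelihood estimator

We use the hierarchical scheme of Radavičius (2020). The pairs $(\lambda_j,y_j)$, $j=1,\dots,n$, are independent,

$$\lambda_j\sim Q_j^{(n)},\qquad [y_j\mid\lambda_j]\sim Poisson(\tau\lambda_j),\qquad G_n:=\frac1n\sum_{j=1}^nQ_j^{(n)},$$

and $\tau=\tau(n)>0$ is known. Non-random $\lambda_j$ are allowed. For a distribution $F$ on $[0,\infty)$ put

$$P_y(\theta):=e^{-\theta}\frac{\theta^y}{y!},\qquad p^F_y:=\int P_y(\tau\lambda)\,dF(\lambda).$$

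The NPMLE $\widehat G_n$ maximizes $\sum_j\log p^F_{y_j}$ over all $F$. Let $\Pi$ be the Lévy–Prokhorov distance, and let

$$H^2(F,F'):=\sum_y\Big(\sqrt{p^F_y}-\sqrt{p^{F'}_y}\Big)^2 .$$

Two sequences $F_n,F_n'$ are *indistinguishable* if the total variation distance between the laws of $\mathbf y$ under $Q_j^{(n)}\equiv F_n$ and under $Q_j^{(n)}\equiv F_n'$ tends to zero. This holds if $nH^2(F_n,F'_n)\to0$. No estimator is consistent for two indistinguishable sequences with different limits.

Define

$$\psi_F(u):=\int\cos(u\sqrt\lambda)\,dF(\lambda),$$

the characteristic function of $\pm\sqrt\lambda$ with a fair random sign. Write $F\sim_cF'$ if $\psi_F=\psi_{F'}$ on $[0,2\sqrt c]$. Thus $\sim_0$ always holds and $\sim_\infty$ is equality. Call $G$ *$c$-determinate* if $F\sim_cG$ implies $F=G$.

A distribution with all moments finite is *determinate* if no other distribution on $[0,\infty)$ has the same moments. A rate is *subpolynomial* if $\tau=n^{-o(1)}$.

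**Assumptions:**

(A1) The sequence $\tau$ converges, and $G_n\overset{\mathcal W}{\to}G$.

(A2) The sequence $\tau$ converges, and $Q_j^{(n)}\equiv G$ (the Poisson mixture model).

The following condition is needed only in Theorem 1(c).

(R) For some $a>0$ and $\beta\in(0,1)$, $G\{\lambda: x\le\sqrt\lambda\le x+a\}\ge\exp(-x^\beta)$ for all large $x$.

**Theorem 1.** *Let $\tau$ converge and $\tau\log n\to c\in[0,\infty]$.*

*(a) Under (A1),*

$$\inf_{F\sim_cG}\Pi(\widehat G_n,F)\to0\quad\text{in probability.}$$

*In particular, $\widehat G_n$ is consistent if $G$ is $c$-determinate.*

*(b) If $G'\sim_cG$, there are indistinguishable sequences $G_n\overset{\mathcal W}{\to}G$ and $G_n'\overset{\mathcal W}{\to}G'$.*

*(c) Suppose that $G$ is not $c_0$-determinate, and that either $c<c_0/2$, or $c<c_0$ and (R) holds. Then some fixed $G'\ne G$ is indistinguishable from $G$.*

By (b), nothing is identified under (A1) alone when $\tau\log n\to0$. The Poisson mixture model allows much sparser data.

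Let $G$ have infinite support and $m$ finite moments. For $m=2k-1$, let $G^{[m]}$ be its Gauss rule, with $k$ atoms. For $m=2k$, let $G^{[m]}$ be its Gauss–Radau rule, with $k$ positive atoms and an atom at zero. In both cases $G^{[m]}$ is a distribution with the same first $m$ moments as $G$.

**Theorem 2.** *Let (A2) hold.*

*(a) Suppose that $G$ has infinite support and a finite moment of order $m+1$, where $m\ge1$. If $\tau=n^{-\alpha+o(1)}$ with $1/(m+1)<\alpha<1/m$, then $\Pi(\widehat G_n,G^{[m]})\to0$ in probability. Moreover, $G$ and $G^{[m]}$ are indistinguishable.*

*(b) Suppose that all moments of $G$ are finite. Then $\widehat G_n$ is consistent at every subpolynomial rate if and only if $G$ is determinate. If $G'\neq G$ has the same moments, the two are indistinguishable at some subpolynomial rate.*

*(c) If $G$ is determinate and has infinite support, then $\widehat G_n$ is consistent if and only if $\tau$ is subpolynomial.*

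The last theorem applies to all distributions and rates, including those for which Theorems 1 and 2 give no explicit threshold.

**Theorem 3.** *Let (A1) hold, and suppose that $\widehat G_n$ is not consistent. Then there are $\varepsilon>0$ and, along a subsequence, distributions $F_n$ with*

$$\Pi(F_n,G)\ge\varepsilon,\qquad H^2(F_n,G_n)\le\frac{\log^{33}n}{n}.$$

*Hence, at the same $\tau$, no test based on $n/\log^{34}n$ cells separates the Poisson mixtures generated by $F_n$ and $G_n$.*

**Remark.** When $G$ is not $c$-determinate, Theorem 1 does not say which member of its class the NPMLE selects. It says that no estimator is consistent for all of them. Theorem 2(a) leaves out the exponents $\alpha=1/m$. The powers of the logarithm in Theorem 3 are not optimized.

**Examples:**

(a) *Negative binomial and other light-tailed models.* If $\int e^{a\sqrt\lambda}dG<\infty$ for some $a>0$, then $G$ is determinate by Carleman's criterion (Akhiezer 1965). This covers the gamma and inverse Gaussian distributions, and Weibull distributions with shape at least $1/2$. For these, under (A2), the NPMLE is consistent exactly when $\tau=n^{-o(1)}$.

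A determinate $G$ is also $c$-determinate for every $c>0$, since $\psi_G$ near zero fixes the moments. So under (A1) any $c>0$ suffices.

(b) *Lognormal and Zipf-type models.* Suppose that $\pm\sqrt\lambda$ has a density $W$ with

$$\int\frac{\log W(x)}{1+x^2}\,dx>-\infty .$$

This covers the lognormal and Pareto type II distributions, and Weibull distributions with shape below $1/2$.

We follow the argument of Krein (1945). There is an outer function $O$ in the Hardy space $H^1$ of the upper half-plane with $|O|=W$ and $O(-x)=\overline{O(x)}$ on the real line. For $T>0$, the function $\operatorname{Re}(e^{iTx}O(x))$ is even, nonzero and bounded in modulus by $W$. Its Fourier transform vanishes on $[-T,T]$. Adding it to $W$ shows that $G$ is not $c_0$-determinate for any finite $c_0$.

Thus the NPMLE is consistent if $\tau\log n\to\infty$, while for finite $c$ a fixed alternative is indistinguishable from $G$. In the Weibull family, the threshold jumps from $n^{-o(1)}$ to $1/\log n$ at shape $1/2$.

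(c) *A finite critical constant.* Let $G$ be carried by the squares $k^2$, $k=0,1,\dots$, with masses at least $a(1+k)^{-b}$ for some $a,b>0$.

If $F\sim_{\pi^2}G$, then $\psi_F(2\pi)=1$. So $F$ is carried by the squares, and $F=G$ by the uniqueness of Fourier coefficients.

Now put $g(x)=(\sin\varepsilon x/\varepsilon x)^{2r}$ with an integer $r>b$. By Poisson summation, the Fourier transform of

$$\sum_{k\in\mathbb Z}(-1)^{k+1}g(k/2)\,\delta_{k/2}$$

vanishes for $|u|<2\pi-2r\varepsilon$. A small multiple of this measure can be added to the law of $\pm\sqrt\lambda$. So $G$ is not $c_0$-determinate for any $c_0<\pi^2$, and it satisfies (R).

Hence the NPMLE is consistent for $c\ge\pi^2$, and a fixed alternative is indistinguishable from $G$ for $c<\pi^2$. By rescaling, every positive number is the critical constant of some $G$.

## 3. Proofs

Throughout, $n$ is large, $C$ denotes constants, and

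$$\ell:=\log n,\quad s:=\ell^{-19},\quad\eta:=\ell^{-11},\quad Y:=\lceil11\ell^{20}\rceil,\quad\omega_y:=(1+s)^{-y}.$$

Then $\omega_Y\le n^{-10}$, and

$$e^{-s\theta}P_y(\theta)=\omega_yP_y((1+s)\theta).\tag{1}$$

Given distributions $F,F'$, write $p=p^F$, $q=p^{F'}$, and

$$h_y(z):=\int P_y((1+z)\tau\lambda)\,d(F-F')(\lambda),\qquad b_y:=p_y+q_y+n^{-10},$$

$$\|x\|^2:=\sum_{y\le Y}\omega_y\frac{|x_y|^2}{b_y}.$$

Each $h_y$ is analytic in $|z|<1$, and $h(0)=p-q$. The constants in Lemmas 1 and 2 are absolute.

**Lemma 1.** *For $y\le Y$, $\theta\ge0$ and complex $|z|\le\eta$,*

$$|P_y((1+z)\theta)|\le2P_y(\theta)+n^{-10}.\tag{2}$$

*For all $F,F'$,*

$$\|h(s)-h(0)\|\le C\ell^{-6}\|h(0)\|+n^{-5}.\tag{3}$$

*Proof.* Put $v=|\sqrt\theta-\sqrt y|$. Then $|y-\theta|\le2\sqrt Yv+v^2$ and $P_y(\theta)\le e^{-v^2}$. Since $\log|1+z|\le\operatorname{Re}z+|z|^2/2$,

$$|P_y((1+z)\theta)|\le P_y(\theta)\exp\{\eta(2\sqrt Yv+v^2)+Y\eta^2/2\}.$$

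The exponent is $o(1)$ if $v^2\le20\ell$, and at most $v^2/2$ otherwise. This proves (2). It follows that $|h_y(z)|\le2b_y$ for $y\le Y$, and so $\|h(z)\|\le3$ on the disc $|z|\le\eta$.

For $0\le u\le\eta$, binomial thinning gives

$$h_y(-u)=\sum_kB_{ky}h_k(0),\qquad B_{ky}:=\binom ky(1-u)^yu^{k-y}.$$

By (2) and $\sum_kB_{ky}=1/(1-u)$, we have $\sum_kB_{ky}b_k\le4b_y$ for $y\le Y$. The Cauchy–Schwarz inequality yields

$$\frac{h_y(-u)^2}{b_y}\le4\sum_kB_{ky}\frac{h_k(0)^2}{b_k}.$$

The sum $\sum_yB_{ky}\omega_y=\{(1+su)/(1+s)\}^k$ is at most $2\omega_k$ for $k\le Y$, and at most $2n^{-10}$ for $k>Y$. Therefore

$$\|h(-u)\|^2\le8\|h(0)\|^2+16n^{-10}.$$

Let $T$ be the Taylor polynomial of $h$ at zero, of degree $d=\lceil10\ell\rceil$. Cauchy's estimates give $\|T(z)-h(z)\|\le3\cdot2^{-d}\le n^{-6}$ for $|z|\le\eta/2$. Thus

$$\|T(z)\|\le M:=3\|h(0)\|+5n^{-5},\qquad z\in[-\eta/2,0].$$

Markov's inequality for the derivative of a polynomial, applied repeatedly to linear functionals of $T$, gives $\|T^{(j)}(0)\|\le(4d^2/\eta)^jM$. Hence

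$$\|T(s)-T(0)\|\le(e^{4d^2s/\eta}-1)M\le C\ell^{-6}M,$$

and (3) follows. □

**Lemma 2.** *Take $F=G_n$ and $F'=\widehat G_n$. For arbitrary $\tau$ and $Q_j^{(n)}$, there is an event $E_n$ of probability at least $1-1/\ell$ on which*

$$\|p-q\|\le\frac{\ell^{16}}{\sqrt n},\qquad\sum_{y\ge0}\omega_y|p_y-q_y|\le\frac{2\ell^{16}}{\sqrt n}.\tag{4}$$

*Proof.* Let $f_y$ be the proportion of cells with count $y$. Then $\mathbb Ef_y=p_y$ and $\operatorname{Var}f_y\le p_y/n$. So the event

$$E_n:=\Big\{\sum_{y\le Y}\frac{(f_y-p_y)^2}{p_y}\le\nu^2\Big\},\qquad\nu^2:=\frac{\ell(Y+1)}n,$$

has the required probability. Here and below, $0/0=0$.

Put $a_y=f_y/q_y$ and $r_y=a_y-1$. The NPMLE satisfies (Simar 1976; Lindsay 1983)

$$\sum_ya_yP_y(\tau\lambda)\le1\ \text{ for all }\lambda\ge0,\quad\text{with equality on the support of }\widehat G_n.\tag{5}$$

Taking $\tau\lambda=y$ gives $a_y\le1/P_y(y)\le3\sqrt{y+1}$. Thus $a_y$ and $|r_y|$ are at most $\Lambda:=3\sqrt{Y+1}$ for $y\le Y$.

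Integrate $\sum_yr_yP_y(\tau\lambda)$ against $e^{-s\tau\lambda}\,d(G_n-\widehat G_n)$. By (1) and (5), we obtain $\sum_y\omega_yr_yh_y(s)\le0$. The terms with $y>Y$ contribute at most $n^{-9}$ in absolute value, so

$$\sum_{y\le Y}\omega_yr_yh_y(s)\le n^{-9}.\tag{6}$$

Define

$$X^2:=\sum_{y\le Y}\omega_yq_yr_y^2,\qquad Z^2:=\sum_{y\le Y}\omega_yb_yr_y^2,\qquad U:=X+\sqrt\Lambda\,\nu .$$

We have $f_y\le\Lambda q_y$ and $p_y\le2f_y+2(f_y-p_y)^2/p_y$. Therefore, on $E_n$,

$$Z^2\le(2\Lambda+1)X^2+3\Lambda^2\nu^2,\qquad\text{and so}\qquad Z\le2\sqrt\Lambda\,U.$$

Also $q_yr_y=f_y-q_y$, whence $\|p-q\|\le\|p-f\|+\|f-q\|\le\nu+X\le U$.

Now write $X^2=\sum_{y\le Y}\omega_yr_y(f_y-q_y)$ and decompose

$$f-q=(f-p)+(h(0)-h(s))+h(s).$$

The Cauchy–Schwarz inequality, (3) and (6) give

$$X^2\le Z(\nu+C\ell^{-6}U+n^{-5})+n^{-9}\le4\sqrt\Lambda\,\nu U+C\ell^{-1}U^2+n^{-9},$$

because $\sqrt\Lambda\le C\ell^5$. Since $U^2\le2X^2+2\Lambda\nu^2$, it follows that

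$$U\le C\sqrt\Lambda\,\nu\le C\ell^{31/2}/\sqrt n.$$

This proves the first bound in (4). The second follows from the Cauchy–Schwarz inequality and $\omega_Y\le n^{-10}$. □

Let $J_0$ be the Bessel function and $L_y$ the Laguerre polynomials, which are orthonormal for the weight $e^{-t}$ on $[0,\infty)$. We use two classical facts (Szegő 1975, (5.1.16) and (7.21.3)): for $t,\theta,z\ge0$,

$$\sum_yz^yL_y(t)P_y(\theta)=e^{-(1-z)\theta}J_0(2\sqrt{zt\theta}),\qquad|L_y(t)|\le e^{t/2}.\tag{7}$$

Put $\varphi_F(t):=\int J_0(2\sqrt{t\lambda})\,dF(\lambda)$.

**Lemma 3.** *Let $0<c<\infty$. Then $F\sim_cF'$ if and only if $\varphi_F=\varphi_{F'}$ on $[0,c]$. In that case*

$$\sum_y(p^F_y-p^{F'}_y)^2\le4e^{-c/\tau}.\tag{8}$$

*Proof.* The integral representation of $J_0$ gives

$$\varphi_F(t)=\frac2\pi\int_0^{2\sqrt t}\frac{\psi_F(u)}{\sqrt{4t-u^2}}\,du .$$

The equivalence is thus the uniqueness theorem for Abel's integral equation.

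By (7) with $z=1$, the numbers $p_y^F$ are the Laguerre coefficients of $t\mapsto\varphi_F(\tau t)$. So the sum in (8) equals

$$\int_0^\infty e^{-t}\{\varphi_F(\tau t)-\varphi_{F'}(\tau t)\}^2dt .$$

The integrand vanishes for $t\le c/\tau$, and $|J_0|\le1$. □

**Lemma 4.** *Let $F\sim_{c_0}F'$, $\tau\ell\to c$ and $\delta>0$. Suppose that $c<c_0/2$, or that $c<c_0$ and $F$ satisfies (R). Then there is a fixed distribution $F''$ within $\delta$ of $F'$ in total variation such that $nH^2(F,F'')\to0$.*

*Proof.* Choose $c<c_1<c_2<c_0$, with $2c_1<c_2$ in the first case. Thinning cannot increase the Hellinger distance, so we may assume that $\tau=c_1/\ell$. Fix $\gamma\in(0,1)$, with $\gamma>\beta$ in the second case.

There is a symmetric distribution $\rho$ on $[-1,1]$ whose characteristic function satisfies $0\le\chi(x)\le C\exp(-|x|^\gamma)$ (Ingham 1934). Put

$$dF'':=dF+\chi(\varepsilon\sqrt\lambda)\,d(F'-F).$$

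This is a positive measure, and

$$(\psi_{F''}-\psi_F)(u)=\int(\psi_{F'}-\psi_F)(u+\varepsilon v)\,d\rho(v).$$

For small $\varepsilon$, therefore, $F''$ is a probability distribution with $F''\sim_{c_2}F$. By dominated convergence, it is within $\delta$ of $F'$ if $\varepsilon$ is small enough.

Let $A=(3\ell)^{1/\gamma}/\varepsilon$, $K=\lceil8\tau A^2\rceil$ and $D_y=p_y^{F''}-p_y^F$. The measure $|F''-F|$ gives mass at most $Cn^{-3}$ to $\{\sqrt\lambda>A\}$. Since $\tau A^2/\ell\to\infty$, a Poisson variable with mean at most $\tau A^2$ exceeds $K$ with probability at most $n^{-3}$. Hence

$$\sum_{y>K}|D_y|\le Cn^{-3}.$$

In the first case, (8) gives

$$H^2(F,F'')\le\sum_y|D_y|\le2\sqrt{K+1}\,n^{-c_2/(2c_1)}+Cn^{-3}=o(1/n).$$

In the second case, let (R) hold for $x\ge x_0$. For $y\le K$, apply it at $x=x_0+\sqrt{y/\tau}\le4A$. For $\theta\ge y$ we have

$$P_y(\theta)\ge P_y(y)\exp\{-2(\sqrt\theta-\sqrt y)^2\}.$$

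Consequently, uniformly in $y\le K$,

$$p_y^F\ge\frac{\exp\{-(4A)^\beta\}}{C\sqrt{K+1}}=n^{-o(1)}.$$

By (8),

$$H^2(F,F'')\le\sum_{y\le K}\frac{D_y^2}{p_y^F}+Cn^{-3}\le n^{-c_2/c_1+o(1)}+Cn^{-3}=o(1/n).\qquad\square$$

**Proof of Theorem 1.**

(a) The case $c=0$ is trivial, so let $c>0$. Take any sequence of outcomes in $E_n$, and any subsequence along which $\widehat G_n$ converges vaguely to a measure $F$ of mass at most one. It suffices to show that $F$ is a probability distribution with $F\sim_cG$.

Fix $0<t<c$. Apply (7) with $z=1/(1+s)$ and with $t/\tau$ in place of $t$. By (4),

$$\Big|\int e^{-(1-z)\tau\lambda}J_0(2\sqrt{zt\lambda})\,d(\widehat G_n-G_n)(\lambda)\Big|\le e^{t/(2\tau)}\,\frac{2\ell^{16}}{\sqrt n}\to0 .$$

Since $J_0$ vanishes at infinity, the integrands converge uniformly to $J_0(2\sqrt{t\lambda})$, and we may pass to the vague limit. Thus $\varphi_F=\varphi_G$ on $(0,c)$.

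Letting $t\to0$ shows that $F$ has mass one, so the convergence is weak. Continuity and Lemma 3 give $F\sim_cG$.

(b) For $c=\infty$ there is nothing to prove. For finite $c$, we first find pairs $F\sim_{c_0}F'$, with $c_0>c$, arbitrarily close to $G,G'$.

If $c>0$, replace $\lambda$ by $(1-\varepsilon)\lambda$ in both distributions. This gives $c_0=c/(1-\varepsilon)$.

If $c=0$, let $\sigma,\sigma'$ be the two laws of $\pm\sqrt\lambda$. Take a real, even, integrable function $k$ whose Fourier transform equals one on $[-1,1]$, and put

$$g_\varepsilon(x):=\int\varepsilon k(\varepsilon(x-v))\,d(\sigma-\sigma')(v).$$

Because $\sigma-\sigma'$ has total mass zero, $\int g_\varepsilon=0$. For the same reason, continuity of translation in $L^1$ gives $\int|g_\varepsilon|\to0$ as $\varepsilon\to0$. The symmetric positive measures $\sigma+g_\varepsilon^-dx$ and $\sigma'+g_\varepsilon^+dx$ have equal Fourier transforms on $[-\varepsilon,\varepsilon]$. After normalization they give the required pair.

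In both cases, mix $F$ and $F'$ with the same small proportion of a Pareto distribution. This preserves $\sim_{c_0}$ and ensures (R). Lemma 4 now gives fixed indistinguishable pairs arbitrarily close to $G,G'$. Letting the accuracy improve slowly with $n$ proves (b).

(c) Apply Lemma 4 to $G$ and another member of its $\sim_{c_0}$ class, with $\delta$ smaller than their total variation distance. □

**Proof of Theorem 2.** A rate with a positive limit is covered by Theorem 1(a), and the case $G=\delta_0$ is trivial. So assume that $\tau\to0$ and $G\ne\delta_0$. Let $\mu_y$ be the moments of $G$, and put $d\sigma_n:=e^{-\tau\lambda}d\widehat G_n$. We argue along sequences of outcomes in $E_n$.

If $\mu_y<\infty$, then $p_y\sim\tau^y\mu_y/y!$. By (4),

$$(p_y-q_y)^2\le\frac{2\ell^{32}}n\,(p_y+q_y+n^{-10}).$$

Hence $q_y/p_y\to1$ whenever $n\tau^y/\ell^{32}\to\infty$. For such $y$,

$$\int\lambda^y\,d\sigma_n=y!\,\tau^{-y}q_y\to\mu_y.\tag{9}$$

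The case $y=0$ shows that $\widehat G_n-\sigma_n$ tends to zero in total variation.

Next, the $j$th derivative of $\theta\mapsto(P_y(\theta))_{y\ge0}$ has $\ell_1$ norm at most $2^j$. If $G'$ has the same first $m$ moments as $G$, Taylor's formula therefore gives

$$H^2(G,G')\le\sum_y|p_y^G-p_y^{G'}|\le\frac{(2\tau)^{m+1}}{(m+1)!}\int\lambda^{m+1}d(G+G').\tag{10}$$

(a) Here $n\tau^{m+1}\to0$, so (10) proves that $G$ and $G^{[m]}$ are indistinguishable. Relation (9) holds for all $y\le m$. Also

$$\mathbb P\{\max_jy_j>m\}\le\frac{n\tau^{m+1}\mu_{m+1}}{(m+1)!}\to0.$$

When $\max_jy_j\le m$, consider the function

$$\theta\mapsto e^\theta-\sum_{y\le m}a_y\frac{\theta^y}{y!}.$$

By (5), it is nonnegative on $[0,\infty)$ and vanishes at $\theta=\tau\lambda$ for each atom $\lambda$ of $\widehat G_n$. Its derivative of order $m+1$ is positive, so it has at most $m+1$ real zeros, counted with multiplicity. Positive atoms give zeros of multiplicity at least two. Thus $\sigma_n$ has at most $k$ atoms if $m=2k-1$, and at most $k$ positive atoms if $m=2k$.

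Let $m=2k-1$. The matrix $(\mu_{i+j})_{0\le i,j<k}$ is positive definite. By (9), the same is eventually true for $\sigma_n$, which therefore has exactly $k$ atoms.

The monic polynomial vanishing at these atoms is orthogonal, under $\sigma_n$, to all polynomials of lower degree. Its coefficients solve a nonsingular linear system involving moments up to order $2k-1$. So it converges to the $k$th monic orthogonal polynomial of $G$, whose zeros are simple and positive. The atoms converge to these zeros. Their masses solve a Vandermonde system and converge to the Gauss weights.

For $m=2k$, apply the same argument to $\lambda\,d\sigma_n$ and $\lambda\,dG$. This gives convergence of the positive atoms and their masses. The remaining mass is at zero.

(b) At a subpolynomial rate, (9) holds for every $y$. If $G$ is determinate, the method of moments gives $\sigma_n\overset{\mathcal W}{\to}G$. Hence $\widehat G_n$ is consistent.

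Conversely, let $G'\neq G$ have the same moments. Then $G$ has infinite support. For $x>0$ we have the classical inequalities

$$\int e^{-x\lambda}dG^{[2k-1]}\le\int e^{-x\lambda}dG'\le\int e^{-x\lambda}dG^{[2k]}.\tag{11}$$

To verify them, interpolate $e^{-x\lambda}$ by a polynomial of degree at most $m$ at the atoms of $G^{[m]}$, with double contact at the positive ones. The remainder has the sign $(-1)^{m+1}$ on $[0,\infty)$, and the polynomial has equal integrals under $G'$ and $G^{[m]}$.

If $G^{[m]}$ converged weakly to $G$, then (11) would force $G'=G$. So there are $\varepsilon>0$ and $m_i\to\infty$ with $\Pi(G^{[m_i]},G)>2\varepsilon$. Choose $\alpha_i\in(1/(m_i+1),1/m_i)$.

By (a) and (10), there are increasing $n_i$ such that, for $n\ge n_i$ and $\tau=n^{-\alpha_i}$,

$$\tau\le1/i,\qquad\mathbb P\{\Pi(\widehat G_n,G)>\varepsilon\}\ge1/2,\qquad nH^2(G,G')\le1/i.$$

Set $\tau=n^{-\alpha_i}$ for $n_i\le n<n_{i+1}$. This rate is subpolynomial. Along it, $\widehat G_n$ is inconsistent and $G,G'$ are indistinguishable.

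(c) Sufficiency is part of (b). Necessity is the remark of Radavičius (2020). If $\tau\le n^{-\alpha}$ along a subsequence, take $m>1/\alpha$. Then $\max_jy_j\le m$ with probability tending to one along that subsequence. So $\widehat G_n$ has a bounded number of atoms and cannot converge to $G$. □

**Proof of Theorem 3.** There are $\varepsilon>0$, a subsequence and outcomes in $E_n$ for which $\Pi(\widehat G_n,G)>2\varepsilon$. For these outcomes put $w=e^{-s\tau\lambda}$ and

$$d\widetilde F_n:=(1-w)\,dG_n+w\,d\widehat G_n.$$

This is a positive measure of mass $1+\kappa$, where

$$\kappa=\sum_y(1-s)^y(q_y-p_y),\qquad|\kappa|\le2\ell^{16}/\sqrt n$$

by (4). Tightness of $G_n$ gives $\int(1-w)\,dG_n\to0$, and hence also $\int(1-w)\,d\widehat G_n\to0$. So $F_n:=\widetilde F_n/(1+\kappa)$ is within $o(1)$ of $\widehat G_n$ in total variation. In particular, $\Pi(F_n,G)\ge\varepsilon$ eventually.

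Let $\tilde p_y=\int P_y(\tau\lambda)\,d\widetilde F_n$. By (1), $\tilde p_y-p_y=-\omega_yh_y(s)$. By (1) and (2), the latter applied at the point $(1+s)\theta$ with $z=-s/(1+s)$,

$$\tilde p_y\ge\omega_y(q_y-n^{-10})/2,\qquad y\le Y.$$

Thus $p_y+\tilde p_y+n^{-10}\ge\omega_yb_y/2$. For $y\le Y$ it follows that

$$\big(\sqrt{\tilde p_y}-\sqrt{p_y}\big)^2\le\frac{2(\tilde p_y-p_y)^2}{p_y+\tilde p_y+n^{-10}}+n^{-10}\le\frac{4\omega_yh_y(s)^2}{b_y}+n^{-10}.$$

The terms with $y>Y$ sum to at most $2n^{-10}$. Normalizing $\widetilde F_n$ changes the Hellinger distance by at most $|\kappa|$. By (3) and (4),

$$H^2(F_n,G_n)\le C\big(\|h(s)\|^2+\kappa^2+n^{-9}\big)\le C\ell^{32}/n\le\ell^{33}/n.\qquad\square$$

## References

Akhiezer NI (1965). *The Classical Moment Problem and Some Related Questions in Analysis.* Oliver & Boyd, Edinburgh.

Fan J (1991). "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems." *Annals of Statistics*, **19**, 1257–1272.

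Han Y, Jiao J, Weissman T (2018). "Local Moment Matching: A Unified Methodology for Symmetric Functional Estimation and Distribution Estimation under Wasserstein Distance." In *Conference on Learning Theory*, pp. 3189–3221.

Harris B (1959). "Determining Bounds on Integrals with Applications to Cataloging Problems." *Annals of Mathematical Statistics*, **30**, 521–548.

Ingham AE (1934). "A Note on Fourier Transforms." *Journal of the London Mathematical Society*, **9**, 29–32.

Jana S, Polyanskiy Y, Wu Y (2020). "Extrapolating the Profile of a Finite Population." arXiv:2005.10561.

Jiang W, Zhang CH (2009). "General Maximum Likelihood Empirical Bayes Estimation of Normal Means." *Annals of Statistics*, **37**, 1647–1684.

Khmaladze EV (1988). "The Statistical Analysis of a Large Number of Rare Events." *Report MS-R8804*, CWI.

Klaassen CAJ, Mnatsakanov RM (2000). "Consistent Estimation of the Structural Distribution Function." *Scandinavian Journal of Statistics*, **27**, 733–746.

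Krein MG (1940). "Sur le problème du prolongement des fonctions hermitiennes positives et continues." *Doklady Akademii Nauk SSSR*, **26**, 17–22.

Krein MG (1945). "On a Problem of Extrapolation of A. N. Kolmogoroff." *Doklady Akademii Nauk SSSR*, **46**, 306–309.

Lindsay BG (1983). "The Geometry of Mixture Likelihoods: A General Theory." *Annals of Statistics*, **11**, 86–94.

Lindsay BG (1989). "Moment Matrices: Applications in Mixtures." *Annals of Statistics*, **17**, 722–740.

Ma Y, Yang P (2025). "Nonparametric Inference on Unlabeled Histograms." arXiv:2511.05077.

Miao Z, Kong W, Vinayak RK, Sun W, Han F (2021). "Fisher–Pitman Permutation Tests Based on Nonparametric Poisson Mixtures with Application to Single Cell Genomics." arXiv:2106.03022.

Radavičius M (2020). "A Consistent Estimator of Structural Distribution." *Austrian Journal of Statistics*, **49**(4), 99–105.

Shen Y, Wu Y (2022). "Empirical Bayes Estimation: When Does $g$-Modeling Beat $f$-Modeling in Theory (and in Practice)?" arXiv:2211.12692.

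Simar L (1976). "Maximum Likelihood Estimation of a Compound Poisson Process." *Annals of Statistics*, **4**, 1200–1209.

Stieltjes TJ (1894). "Recherches sur les fractions continues." *Annales de la Faculté des Sciences de Toulouse*, **8**, J1–J122.

Szegő G (1975). *Orthogonal Polynomials.* 4th edition. American Mathematical Society, Providence.

Valiant G, Valiant P (2011). "Estimating the Unseen: An $n/\log(n)$-Sample Estimator for Entropy and Support Size, Shown Optimal via New CLTs." In *Proceedings of the 43rd ACM Symposium on Theory of Computing*, pp. 685–694.
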